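# Orienting the First Stage of Stochastic Survivable Networks: Limits and Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of a two-stage stochastic network design problem consists of $K$ scenario graphs that share their first-stage edges. If each of them is $2\mu$-edge-connected, then each has a $\mu$-arc-connected orientation, but these orientations may disagree on the shared edges. We ask how much arc-connectivity can be guaranteed, regardless of the number of nodes, when they must agree. For every $K\ge2$ the answer is, up to $o(\mu)$, the smallest covering radius of a binary code with $K$ words of length $\mu$. A randomized polynomial-time algorithm attains this value up to $o(\mu)$. For $2\le K\le 2^\mu$ the answer is $\mu/2-\Theta\big(\sqrt{\mu\ln(1+K/\mu)}\big)$, up to an additive constant. The edge-connectivity that guarantees strong connectivity in all scenarios is $(2+o(1))\log_2K$. Local edge-connectivity, in contrast, can be lost completely with two scenarios.

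*Keywords:* stochastic network design, graph orientation, covering radius, discrepancy, effective resistance

## 1. Introduction

**Motivation.** In the two-stage stochastic survivable network design problem (SSNDP), some edges are bought before the requirements are known. The rest are bought after one of $K$ scenarios has been revealed. Strong models for the deterministic problem use the orientation theorem of Nash-Williams [17]. Ljubić, Mutzel, and Zey [14] observed that this approach does not carry over to the SSNDP, because two scenarios may need the same first-stage edge in opposite directions. Their semi-directed models therefore leave the first stage undirected.

This observation raises a quantitative question: *how much connectivity is lost if the first stage is oriented anyway?* A single conflict costs at most one path. It is not clear whether conflicts accumulate in large networks, or whether high edge-connectivity absorbs them.

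**Previous work.** The case of one scenario is settled by Robbins [20] and Nash-Williams [17]. Király and Szigeti [12] showed that a graph and a family of pairwise edge-disjoint subgraphs can be given well-balanced orientations simultaneously. Closest to our question, Bernáth et al. [4] proved that it is NP-hard to decide whether two graphs with common edges have simultaneous well-balanced orientations. We are not aware of earlier work on the worst-case loss.

If the scenario graphs have $n$ nodes and are $2\mu$-edge-connected, Karger's cut counting [9] shows that a random orientation has arc-connectivity $\mu-O(\sqrt{\mu\log(nK)})$ in all of them. This bound says nothing when $n$ is large. Kathuria [11] obtained size-independent results for a related problem, that of finding one thin spanning tree for several weightings of a graph. These results assume small effective resistances, which edge-connectivity does not imply.

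**Our contribution.** Suppose that all scenario graphs are $2\mu$-edge-connected. We show that the dependence on $n$ in the random bound cannot be removed: with two scenarios, the guarantee already drops from $\mu$ to $\mu/2-O(1)$. Subexponentially many further scenarios cost only lower-order terms.

For all $K\ge2$ we determine the guarantee up to $o(\mu)$ and give a matching algorithm. For $K\le2^\mu$ we also determine the order of the second term. This refinement is an existence result, and it uses the recent vector balancing theorem of Guo, Fang, and Lu [7].

The lower bounds rest on a decomposition of each scenario graph into pieces. In each piece, the number of minimal cuts of a given size through a given edge is small and independent of $n$.

**Organization of the paper.** Section 2 collects the deterministic facts. Section 3 states the main theorem and constructs the worst-case networks. Section 4 contains the decomposition and the algorithm, and Section 5 derives the sharper guarantee. The bounds are compared in Section 6 and discussed in Section 7.

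## 2. The deterministic orientation problem

**Definition.** Graphs are finite and loopless, and they may have parallel edges. For a node set $X$, let $\delta(X)$ be the set of edges with exactly one end in $X$, and let $e(X)$ be the number of edges with both ends in $X$. A *bond* is an inclusion-minimal nonempty cut. In a connected graph, a nonempty cut is a bond exactly when both of its sides are connected.

We write $\kappa(u,v)$ for the maximum number of edge-disjoint $u$–$v$ paths. In an orientation, $\vec\kappa(u,v)$ is the maximum number of arc-disjoint directed paths from $u$ to $v$. The orientation is *$r$-arc-connected* if $\vec\kappa(u,v)\ge r$ for all $u\ne v$.

**Theorem 1** (Nash-Williams [17, 18], Tutte [23]). *Every graph has a well-balanced orientation, that is, one with $\vec\kappa(u,v)\ge\lfloor\kappa(u,v)/2\rfloor$ for all $u\neq v$. Every $2\mu$-edge-connected graph has $\mu$ edge-disjoint spanning trees.*

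The *energy* of a real function $f$ on the nodes is $\mathcal E(f)=\sum_{xy}(f(x)-f(y))^2$, where the sum runs over the edges. A connected graph has *resistance diameter at most $R$* if
$$(f(u)-f(v))^2\le R\,\mathcal E(f)\qquad\text{for all } f,u,v.$$

## 3. The stochastic orientation problem

**Definition.** Let $\mathcal K=\{1,\dots,K\}$. A *two-stage network* on a node set $V$, $|V|\ge2$, has a set $E^0$ of first-stage edges and, for each $k\in\mathcal K$, a set $E^k$ of recourse edges disjoint from $E^0$. Let $E$ be the union of all these sets. The *scenario graphs* are $G^k=(V,E^0\cup E^k)$. A *consistent orientation* is a family of orientations of $G^1,\dots,G^K$ that agree on $E^0$. Connectivities in scenario $k$ are denoted by $\kappa^k$ and $\vec\kappa^k$.

Let $\operatorname{ori}(\lambda,K)$ be the largest $r$ such that every two-stage network with $K$ $\lambda$-edge-connected scenario graphs has a consistent orientation that is $r$-arc-connected in every scenario. This function is nondecreasing in $\lambda$, and Theorem 1 gives $\operatorname{ori}(2\mu,1)=\mu$.

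With $\operatorname{dist}$ denoting Hamming distance, put
$$\operatorname{cov}(\mu,K)=\min_{c^1,\dots,c^K\in\{0,1\}^\mu}\ \max_{z\in\{0,1\}^\mu}\ \min_{k\in\mathcal K}\ \operatorname{dist}(z,c^k),\qquad D(\mu,K)=\sqrt{\mu\ln(1+K/\mu)}.$$
The first quantity is the smallest covering radius of a binary code with $K$ words [5]. Two complementary words show that $\operatorname{cov}(\mu,K)\le\mu/2$ for $K\ge2$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all integers $\mu,K\ge2$.*

*(a) We have*
$$\operatorname{cov}(\mu,K)-C\mu^{3/4}(\ln\mu)^{1/4}\le\operatorname{ori}(2\mu,K)\le\operatorname{cov}(\mu,K).$$
*An orientation attaining the lower bound can be found in expected polynomial time.*

*(b) If $K\le2^\mu$, then*
$$\mu/2-C\,D(\mu,K)\le\operatorname{ori}(2\mu,K)\le\mu/2-c\,D(\mu,K)+1.$$

*(c) As $K\to\infty$, the least $\lambda$ with $\operatorname{ori}(\lambda,K)\ge1$ is $2\log_2K+O(\sqrt{\log K\log\log K})$.*

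The proof is completed in Section 6. We begin with the upper bound.

### 3.1. Worst-case networks

We use the idea behind Hoffman's example in discrepancy theory (see [15, Chapter 4]). If the non-root nodes of a rooted tree are two-colored and no set of siblings is monochromatic, then each color contains a path from a child of the root to a leaf. Every scenario receives its own tree, and the other scenarios enforce the condition on siblings.

**Theorem 3.** *Let $K\ge2$, $\mu\ge0$, and $q\ge\max\{2\mu,2\}$ be integers. There is a two-stage network with simple $2\mu$-edge-connected scenario graphs and nodes $u^k,v^k$ satisfying $\kappa^k(u^k,v^k)\ge q$ for all $k$, such that every consistent orientation has a scenario $k$ with*
$$\min\{\vec\kappa^k(u^k,v^k),\ \vec\kappa^k(v^k,u^k)\}\le\operatorname{cov}(\mu,K).$$

*Proof.* We first construct graphs $H^1,\dots,H^K$ on a common edge set $F$. Each edge has two labelled ends, its tail and its head.

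Let $c^1,\dots,c^K$ attain $\operatorname{cov}(\mu,K)$, and put $d=q-\mu\ge1$. Let $\Lambda$ be the set of words of length $d$ over $\{1,\dots,q\}$, in lexicographic order. The set $F$ consists of

- a *tree edge* $(k,w)$ for every $k\in\mathcal K$ and every word $w$ of length $1,\dots,d$;
- a *bundle edge* $(\ell,i)$ for every $\ell=(\ell_1,\dots,\ell_K)\in\Lambda^K$ and $1\le i\le\mu$.

For a word $w$ of length $0,\dots,d-1$, the $q$ edges $(k,wa)$ with $1\le a\le q$ form a *sibling set of scenario $k$*.

The nodes of $H^k$ lie on a line, and a *gap* is a pair of consecutive nodes. The left part of the line has one gap for each $\ell\in\Lambda^K$, sorted by $\ell_k$. The edges $(\ell,i)$ join the two nodes of gap $\ell$. The edge $(k,w)$ spans exactly those gaps $\ell$ for which $w$ is a prefix of $\ell_k$; these gaps are consecutive. The right part has one gap for each sibling set of each scenario other than $k$, and the edges of that set join its two nodes. Every edge has its tail on the left, except for the edges $(\ell,i)$ with $c^k_i=1$.

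Every gap is spanned by exactly $q$ edges, and at least $\mu$ of them join its two nodes. A cut that splits exactly one gap therefore has $q$ edges, and a cut that splits more has at least $2\mu$. Thus $H^k$ is $2\mu$-edge-connected. The left part is traversed by $\mu$ paths of bundle edges and by one path of tree edges for each word length. Hence the two outermost nodes are joined by $q$ edge-disjoint paths.

Consider any orientation of $F$, and put $z_e=1$ if $e$ points from tail to head and $z_e=0$ otherwise. If $z$ is constant on a sibling set, then in another scenario some gap is crossed in only one direction.

Otherwise, for each $k$ we can choose $\ell_k\in\Lambda$ letter by letter so that $z_{(k,w)}=0$ for every nonempty prefix $w$ of $\ell_k$. Let $\ell=(\ell_1,\dots,\ell_K)$. In $H^k$, all tree edges spanning gap $\ell$ point left, and $(\ell,i)$ points right exactly when $z_{(\ell,i)}\ne c^k_i$. For some $k$, this happens for at most $\operatorname{cov}(\mu,K)$ indices $i$. In both cases, some gap of some $H^k$ is crossed by at most $\operatorname{cov}(\mu,K)$ arcs in one direction.

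To obtain a two-stage network, let $V$ be the set of the $2|F|$ edge ends, so that $E^0=F$ is a perfect matching. Let $E^k$ join every two ends that lie at the same node of $H^k$. Each cut of $H^k$ becomes a cut of $G^k$ that contains only first-stage edges.

Let $x,y\in V$ lie at different nodes of $H^k$. Edge-disjoint paths between these nodes lift to edge-disjoint $x$–$y$ paths in $G^k$, by adding at most one clique edge at each visited node. Two ends $x,y$ at the same node are handled by $\kappa(x,y)\ge\min\{\kappa(x,x'),\kappa(x',y)\}$, with $x'$ at another node. So $G^k$ is $2\mu$-edge-connected. Finally, choose $u^k$ and $v^k$ at the two outermost nodes of $H^k$. □

### 3.2. Consequences for directed models

For $\mu=0$ and $K=2$, Theorem 3 shows that the well-balanced orientation theorem has no two-stage analogue. Arbitrarily many edge-disjoint paths between the terminals do not guarantee one directed path in each direction.

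For $\mu\ge1$, consider SSNDP instances with requirement $2\mu$ between all pairs of nodes. Suppose a model has binary arc variables, one orientation of the first stage, and directed cut constraints with right-hand side $r$. These constraints retain all feasible solutions of all such instances exactly when $r\le\operatorname{ori}(2\mu,K)$.

Restricting attention to optimal solutions does not avoid Theorem 3. Give cost $0$ to $E^0$ in the first stage and to $E^k$ in scenario $k$, and cost $1$ to every other purchase. Then every optimal solution is a subnetwork of the one constructed above.

## 4. Decomposition

### 4.1. Decomposition into cores

We extract a minimal dense subgraph, where density includes a sublinear correction in the spirit of Komlós and Szemerédi [13]. Low-resistance subgraphs and contraction hierarchies appear in [1, 2], and the use of isoperimetry to bound resistances follows [3]. Here the pieces must also retain almost the whole tree-packing number as edge-connectivity.

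Fix an integer $\tau\ge1$ and a real number $0<\Delta\le\tau/40$. Put $t=\tau-2\Delta$ and
$$h(s)=\Delta s^{3/4}+\tau\big((1+\Delta s/\tau)^{3/4}-1\big),\qquad \varphi(s)=\tau(s-1)-h(s)+h(1).$$
The function $h$ is increasing and concave, with $h(0)=0$ and $h(1)\le2\Delta$.

A node set $S$ is *dense* if $|S|\ge2$ and $e(S)\ge\varphi(|S|)$. A *$(\tau,\Delta)$-core* is the subgraph induced by an inclusion-minimal dense set. Since $\varphi(s)\le\tau(s-1)$, every graph with at least two nodes and $\tau$ edge-disjoint spanning trees contains a core.

**Lemma 1.** *Let $H$ be a $(\tau,\Delta)$-core with $n$ nodes, and let $X,Y$ be nonempty node sets of size at most $n/2$. With cuts taken in $H$, the following holds.*

*(i) $|\delta(X)|\ge t+\frac14\Delta|X|^{3/4}$.*

*(ii) If $|\delta(X)|,|\delta(Y)|<3t/2$ and $X\cap Y\ne\emptyset$, then $X\subseteq Y$ or $Y\subseteq X$.*

*(iii) The resistance diameter of $H$ is at most $2\cdot10^4/\Delta$.*

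*Proof.* Minimality and $\varphi(1)=0$ give $e(W)\le\varphi(|W|)$ for every nonempty proper node set $W$. For a partition into $p\ge2$ parts of sizes $s_1,\dots,s_p$, the number of edges between different parts is therefore at least
$$\varphi(n)-\sum_i\varphi(s_i)\ \ge\ (p-1)t+\sum_ih(s_i)-h(n)\ \ge\ (p-1)t.\tag{1}$$

(i) Let $x=|X|$. By (1) and concavity, $|\delta(X)|\ge t+2h(x)-h(2x)$. The first summand of $h$ contributes $(2-2^{3/4})\Delta x^{3/4}\ge0.3\Delta x^{3/4}$, and the second contributes a nonnegative amount. This proves (i).

With $z=\Delta x/\tau$, the second contribution is also at least $\tau\big(0.3(1+z)^{3/4}-1\big)$, because $1+2z\le2(1+z)$. Since $2\Delta\le\tau/20$, we obtain
$$|\delta(X)|\ge\tfrac{\tau}{4}\,(1+\Delta|X|/\tau)^{3/4}.\tag{2}$$

(ii) Otherwise $X$ and $Y$ divide the nodes into four nonempty parts, since $|X\cup Y|<n$. Every edge between different parts lies in $\delta(X)\cup\delta(Y)$, which contradicts (1).

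(iii) Let $g\ge0$ be nonzero on at most $n/2$ nodes. For $i\ge0$, let $a_i$ be its $2^i$-th largest value, with $a_i=0$ if $2^i>n$. Put
$$z_i=2^i\Delta/\tau,\qquad m_i=\big\lceil\tfrac\tau4(1+z_i)^{3/4}\big\rceil\le\tau2^i.$$

Fix $i$ with $a_i>a_{i+1}$, and let $U=\{g>a_{i+1}\}$. Then $|U|<2^{i+1}$ and $|U|\le n/2$. For $a_{i+1}\le\theta<a_i$, the set $X_\theta=\{g>\theta\}\subseteq U$ has at least $2^i$ nodes, so $|\delta(X_\theta)|\ge m_i$ by (2).

Let $F_i$ consist of the edges inside $U$ and of the $m_i$ edges of $\delta(U)$ whose ends in $U$ have the largest values. Then $|F_i|\le3\tau2^i$. Each cut $\delta(X_\theta)$ either contains all the chosen edges of $\delta(U)$ or is contained in $F_i$. In both cases it contains at least $m_i$ edges of $F_i$. Integrating over $\theta$ and applying Cauchy–Schwarz gives
$$m_i(a_i-a_{i+1})\le\sum_{xy\in F_i}|g(x)-g(y)|\le\sqrt{3\tau2^i\,\mathcal E(g)}.$$
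Summing over $i$,
$$\max g\le4\sqrt{3\mathcal E(g)/\Delta}\ \sum_{i\ge0}\frac{z_i^{1/2}}{(1+z_i)^{3/4}}\le70\sqrt{\mathcal E(g)/\Delta}.$$
Here the terms with $z_i\le1$ sum to at most $(1-2^{-1/2})^{-1}$, and the others to at most $(1-2^{-1/4})^{-1}$.

For an arbitrary $f$, subtract a median and apply this bound to the positive and negative parts. Both have energy at most $\mathcal E(f)$, so $|f(u)-f(v)|\le140\sqrt{\mathcal E(f)/\Delta}$. □

A *contraction sequence* of a graph $G=G_1$ is a sequence $H_1,H_2,\dots$ in which $H_i$ is a connected induced subgraph of $G_i$ with at least two nodes. The graph $G_{i+1}$ arises by contracting $H_i$ to one node and deleting its edges. Each edge of $G$ lies in at most one $H_i$.

**Lemma 2.** *Suppose $G$ is oriented so that every bond of each of $H_1,\dots,H_j$ has at least $r$ arcs in each direction. If two distinct nodes $u,v$ of $G$ are identified in $G_{j+1}$, then $\vec\kappa(u,v)\ge r$.*

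*Proof.* Let $W$ contain $u$ but not $v$. Take the first $i$ for which $W$ is not a union of nodes of $G_{i+1}$. Then $i\le j$, and $W$ determines a nonempty proper node set $X$ of $H_i$.

Let $A$ be a component of $H_i[X]$, and let $Z$ be a component of $H_i-A$. Then $\delta(Z)$ is a bond of $H_i$, and each of its edges joins $A$ to a node outside $X$. Hence at least $r$ arcs leave $W$, and Menger's theorem applies. □

### 4.2. Counting bonds

Easo, Severo, and Tassion [6] bounded the number of minimal cutsets of a uniformly transient graph by an exponential in their size. We need a bound for finite graphs whose base tends to $1$ as the resistance diameter tends to $0$. We obtain it by encoding a bond through the mistakes of harmonic interpolation. The energy argument that limits these mistakes comes from online learning; see Herbster and Lever [8].

**Lemma 3.** *Let $H$ be connected with resistance diameter at most $R\le1/6$, and put $\varepsilon(R)=6R+4R\ln(1/R)$. For every edge $e$,*
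$$\sum_{\text{bonds }B\ni e}\exp(-\varepsilon(R)|B|)\le1.$$

*Proof.* Let $e=uv$, and write a bond containing $e$ as $B=\delta(X)$ with $u\in X$. Fix an order of the edges. The following procedure identifies $B$ by asking questions. It maintains the set $Q$ of nodes whose side is known, initially $\{u,v\}$.

Let $f$ be the unique function of minimum energy that agrees with the indicator $\mathbf 1_X$ on $Q$, and put $Y=\{f>1/2\}$. If all edges of $\delta(Y)$ have both ends in $Q$, output $\delta(Y)$. In this case $\emptyset\ne\delta(Y)\subseteq B$, so the output is $B$. Otherwise take the first edge of $\delta(Y)$ with an end outside $Q$, ask for the sides of both its ends, add them to $Q$, and repeat.

Call the answer predicted by $Y$ *expected*, and the other three answers *mistakes*. An expected answer reveals an edge of $B$ that is never asked about again. So there are at most $|B|$ expected answers.

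Let $f'$ be the minimizer after an answer. The difference $f'-f$ vanishes on the old set $Q$, so the minimality of $f$ gives
$$\mathcal E(f')=\mathcal E(f)+\mathcal E(f'-f).$$
After a mistake, $f'-f$ vanishes at $u$ and has absolute value at least $1/2$ at some node. The energy then grows by at least $1/(4R)$. It never decreases and never exceeds $\mathcal E(\mathbf 1_X)=|B|$, so there are at most $4R|B|$ mistakes.

The procedure depends on $B$ only through the answers. Run it with random answers, giving each mistake probability $R$ and the expected answer probability $1-3R$. Abort if the answers contradict each other. Each bond $B\ni e$ is output with probability at least
$$(1-3R)^{|B|}R^{4R|B|}\ge\exp(-\varepsilon(R)|B|),$$
and these events are disjoint. □

### 4.3. Resampling algorithm

We use the theorem of Moser and Tardos [16]. Let finitely many events be determined by independent variables. Suppose that numbers $x_A\in(0,1)$ satisfy $\Pr(A)\le x_A\prod(1-x_{A'})$ for every event $A$, where the product runs over the other events sharing a variable with $A$. Then repeatedly resampling the variables of an occurring event avoids all events after at most $\sum_Ax_A/(1-x_A)$ steps in expectation.

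Put $b(m,r)=2^{-m}\sum_{i<r}\binom mi$.

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Let $\tau\ge2$ and $r\ge1$ be integers with*
$$K\,b(\tau,r)\le\exp\big(-C_1\sqrt{\tau\ln\tau}\big).\tag{3}$$
*If every scenario graph has $\tau$ edge-disjoint spanning trees, then some consistent orientation is $r$-arc-connected in every scenario. It can be found in expected polynomial time.*

*Proof.* Since $b(\tau,r)\ge2^{-\tau}$, condition (3) forces $\tau$ to be large if $C_1$ is large. It also implies $r\le\tau$. Put $\Delta=\lceil\sqrt{\tau\ln\tau}\,\rceil$ and $\varepsilon=\varepsilon(2\cdot10^4/\Delta)$. Then $\Delta\le\tau/40$, $1/\tau\le\varepsilon\le1/10$, and $\varepsilon\tau=O(\Delta)$. The algorithm is as follows.

*Step 0: Decomposition.* In each $G^k$, contract $(\tau,\Delta)$-cores until one node remains. This is possible because contraction preserves the existence of $\tau$ edge-disjoint spanning trees.

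*Step 1: Sampling.* Orient the edges of $E$ independently and uniformly at random.

*Step 2: Separation.* Search all cores for a bond with fewer than $r$ arcs in one direction. If there is none, stop.

*Step 3: Resampling.* Choose new random directions for the edges of this bond, and go to Step 2.

By Lemma 2, the output has the required connectivity.

We next bound the number of iterations. A bond $B$ of a core has size at least $t=\tau-2\Delta$, and it is violated with probability at most $2b(|B|,r)$. The function $b(m,r)$ is nonincreasing in $m$, and $b(t,r)\le2^{2\Delta}b(\tau,r)$. For $m\ge4\tau$, comparing binomial coefficients gives $b(m+1,r)\le\frac23b(m,r)$. Since $e^{3\varepsilon}\le3/2$, all $m\ge t$ satisfy
$$b(m,r)e^{3\varepsilon m}\le2^{2\Delta}e^{12\varepsilon\tau}b(\tau,r)\le\frac{\varepsilon}{2K},$$
where the last step uses (3) with $C_1$ sufficiently large.

Set $x_B=(\varepsilon/K)e^{-\varepsilon|B|}$. Each edge lies in at most $K$ cores. By Lemmas 1 and 3, the numbers $x_B$ of the bonds containing it sum to at most $\varepsilon$. Therefore
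$$\Pr(B\text{ is violated})\le x_Be^{-2\varepsilon|B|}\le x_B\prod_{B':\,B'\cap B\ne\emptyset}(1-x_{B'}).$$
The expected number of iterations is at most $2\varepsilon|E|$.

Step 2 needs one directed minimum cut per core. A violated cut yields a violated bond as in the proof of Lemma 2.

For Step 0, exact minimality is unnecessary. We have only used that each piece is $t$-edge-connected and satisfies Lemma 1(iii). Start with the whole current node set $S$, which is dense, and compute a minimum cut of the graph induced by $S$. If one of its sides is dense, replace $S$ by that side and repeat. Otherwise (1) holds for this cut, so the induced graph is $t$-edge-connected.

Next compute the electrical potential $f$ for a pair of nodes with maximum effective resistance. This maximizes $(f(u)-f(v))^2/\mathcal E(f)$ over all $f,u,v$. The proof of Lemma 1(iii) for this $f$ uses minimality only for the sets $\{f>\theta\}$ and $\{f<\theta\}$ and their complements. If one of these $O(|S|)$ sets is a dense proper subset, replace $S$ by it and repeat. Otherwise $S$ has both required properties.

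There are at most $|V|$ replacements per piece. Each density test involves a bounded number of radicals and takes polynomial time. □

## 5. Deriving stronger guarantees

For fixed $K$, the error in Theorem 4 grows with $\tau$. To remove this growth, we replace the local lemma by the theorem behind the proof of the Komlós conjecture. An elementary variant is given in [10].

**Theorem 5** (Guo, Fang, and Lu [7, Corollary 2.3]). *Let $\mathcal C=-\mathcal C\subset\mathbb R^m$ be bounded, open, and convex. Suppose that a continuously differentiable probability density $\rho$ vanishes outside $\mathcal C$ and satisfies $\int|\partial_u\rho|\le\|u\|$ for all $u\in\mathbb R^m$. Then every finite family of vectors of Euclidean norm at most $1/3$ has a signed sum in $\mathcal C$.*

We need a consequence in which constraints with a large slack are discounted exponentially. Following Smirnov and Vershynin [21], we control the density through its Fisher information.

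**Lemma 4.** *There is an absolute constant $\gamma>0$ with the following property. If finitely many nonzero vectors $a_j\in\mathbb R^E$ satisfy*
$$\sum_ja_{je}^2\exp(-\gamma/\|a_j\|^2)\le\gamma\qquad\forall e\in E,\tag{4}$$
*then some $\sigma\in\{-1,1\}^E$ satisfies $|\langle a_j,\sigma\rangle|<1$ for all $j$.*

*Proof.* Let $w(z)=\big(1-(2|z|-1)_+^3\big)_+^3$. This function is even, log-concave, and twice continuously differentiable. It equals $1$ on $[-\frac12,\frac12]$ and is positive exactly on $(-1,1)$. On that interval put $\psi=-\ln w$. The function $w\psi''=(w')^2/w-w''$ is bounded by some $M>0$. Set $\gamma=\min\{1/192,\ 1/(72M)\}$.

Add the unit coordinate vectors, scaled by $\sqrt\gamma$, to the family. The sums in (4) are now at most $2\gamma$, and $\mathcal C=\{y:|\langle a_j,y\rangle|<1\ \forall j\}$ is bounded. Let $Y$ have the density
$$\rho(y)\ \propto\ e^{-\|y\|^2/36}\prod_jw(\langle a_j,y\rangle).$$
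On $\mathcal C$ we have $\nabla\rho\nabla\rho^{\top}/\rho=\nabla^2\rho-\rho\nabla^2\ln\rho$. Moreover $\int\nabla^2\rho=0$, since $\rho$ is twice continuously differentiable with compact support. Hence
$$J:=\int_{\mathcal C}\frac{\nabla\rho\nabla\rho^{\top}}{\rho}=\frac1{18}I+\sum_j\mathbb E\big[\psi''(\langle a_j,Y\rangle)\big]\,a_ja_j^{\top}.$$

Fix $j$. The density of $\langle a_j,Y\rangle$ has the form $w(z)q(z)$ with
$$q(z)=\exp\big(-z^2/(36\|a_j\|^2)\big)\,g(z),$$
where $g$ arises by integrating the remaining factors over the directions orthogonal to $a_j$. Marginals of log-concave functions are log-concave [19]. So $g$ is even and log-concave, and hence nonincreasing on $[0,\infty)$.

It follows that $1=\int wq\ge\frac12q(\frac14)$. Since $\psi''$ vanishes on $[-\frac12,\frac12]$,
$$\mathbb E\big[\psi''(\langle a_j,Y\rangle)\big]\le Mq(\tfrac12)\le Me^{-1/(192\|a_j\|^2)}q(\tfrac14)\le2Me^{-\gamma/\|a_j\|^2}.$$
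Thus $J$ is positive definite, and $J_{ee}\le1/18+4M\gamma\le1/9$ for all $e$.

By Cauchy–Schwarz, $\int|\partial_u\rho|\le\sqrt{u^{\top}Ju}$. The images of $\mathcal C$ and $\rho$ under $J^{1/2}$ therefore satisfy the hypotheses of Theorem 5. The columns of $J^{1/2}$ have norm at most $1/3$. We obtain a sign vector $\sigma$ with $J^{1/2}\sigma\in J^{1/2}\mathcal C$, that is, $\sigma\in\mathcal C$. □

The resulting guarantee needs no global connectivity assumption, and it is better for more probable scenarios.

**Theorem 6.** *There is an absolute constant $C_2$ with the following property. Every two-stage network with scenario probabilities $p^k>0$, $\sum_kp^k=1$, has a consistent orientation in which*
$$\vec\kappa^k(u,v)\ge\tau/2-C_2\,D(\tau,1/p^k)$$
*for all $k$, all integers $\tau\ge1$, and all distinct nodes $u,v$ of a subgraph of $G^k$ that has $\tau$ edge-disjoint spanning trees.*

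*Proof.* Let $C_0$ be a large absolute constant. Fix $k$, and put $N=1/p^k$ and $\Delta(\tau)=C_0D(\tau,N)$. Call $\tau$ *admissible* if $\Delta(\tau)\le\tau/40$. The ratio $\Delta(\tau)/\tau$ is decreasing. Hence every integer above an admissible one is admissible, and $\tau/2-\Delta(\tau)$ increases on the admissible integers.

Construct a contraction sequence of $G^k$ as follows. Let $\tau_i$ be the largest number of edge-disjoint spanning trees in a subgraph of the current graph with at least two nodes. If $\tau_i$ is admissible, contract a $(\tau_i,\Delta(\tau_i))$-core. Stop if it is not, or if no edge remains. Do this for every scenario.

Fix a reference orientation of $E$, so that sign vectors $\sigma$ describe orientations. Consider a core with parameters $\tau$, $\Delta$, and $t=\tau-2\Delta$. For each of its bonds $B$, let $\chi_B\in\{0,\pm1\}^E$ be the signed incidence vector, and put $a_B=\chi_B/(|B|-t)$. The denominator is positive by Lemma 1(i). If $|\langle a_B,\sigma\rangle|\le1$, then $B$ has at least $t/2=\tau/2-\Delta$ arcs in each direction.

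For an edge $e$, this core contributes
$$\sum_{B\ni e}(|B|-t)^{-2}\exp\big(-\gamma(|B|-t)^2/|B|\big)\tag{5}$$
to the sum in (4). Put $\eta=\exp(-\gamma\Delta^2/(24\tau))$. We distinguish two types of bonds.

*Bonds with $|B|<3t/2$.* Write $B=\delta(X)$, where $X$ has at most half of the nodes of the core. The set $X$ contains an end of $e$. By Lemma 1(ii), each end lies in at most one such set of each size. By Lemma 1(i), these bonds contribute at most
$$2\sum_{s\ge1}\frac{16\eta}{\Delta^2s^{3/2}}\le\frac{84\eta}{\Delta^2}.$$

*Bonds with $|B|\ge3t/2$.* Here $|B|-t\ge|B|/3\ge\Delta$ and $|B|\ge\tau\ge\Delta^2/\tau$. Each term is therefore at most
$$\Delta^{-2}e^{-\gamma|B|/9}\le\eta\,\Delta^{-2}e^{-\gamma|B|/18}.$$
Since $\Delta\ge C_0\sqrt{\ln2}$, Lemma 3 applies with $\varepsilon(2\cdot10^4/\Delta)\le\gamma/18$ when $C_0$ is large. These bonds contribute at most $\eta/\Delta^2$.

Let $L=\ln(1+N/\tau)$. Then $\Delta^2=C_0^2\tau L$ and $N=\tau(e^L-1)\le\tau Le^L$. If $C_0^2\ge85/\gamma$, then $\eta\le e^{-L}$, and (5) is at most
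$$\frac{85}{C_0^2\,\tau Le^L}\le\frac\gamma N=\gamma p^k.$$
An edge lies in at most one core per scenario. Thus (4) holds, and Lemma 4 gives one orientation of $E$ that satisfies all bond constraints.

Finally, let $k,\tau,u,v$ be as in the statement, and suppose that $\tau$ is admissible. As long as $u$ and $v$ are not identified, the image of their subgraph has at least two nodes and $\tau$ edge-disjoint spanning trees. So $\tau_i\ge\tau$, and the sequence continues. Lemma 2 gives $\vec\kappa^k(u,v)\ge\tau/2-\Delta(\tau)$. If $\tau$ is not admissible, then $\tau/2-20\Delta(\tau)<0$. In both cases the claim holds with $C_2=20C_0$. □

## 6. Comparison of the bounds

It remains to combine Theorems 3, 4, and 6 with standard estimates for covering codes (cf. [5, 22]), which we derive for completeness. If $K\,b(\mu,r)\ge\mu$, then $K$ random words leave at most $2^\mu e^{-\mu}<1$ points at distance at least $r$ from all of them, in expectation. Thus
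$$K\,b(\mu,r)\ge\mu\quad\Longrightarrow\quad\operatorname{cov}(\mu,K)<r.\tag{6}$$

*Proof of Theorem 2.* By Theorem 1, every $2\mu$-edge-connected scenario graph has $\mu$ edge-disjoint spanning trees.

(a) The upper bound is Theorem 3. Put $r_0=\operatorname{cov}(\mu,K)\le\mu/2$. By (6), $K\,b(\mu,r_0)<\mu$. For $1\le j\le i<r_0$,
$$\binom{\mu}{i-j}\Big/\binom\mu i=\prod_{l=0}^{j-1}\frac{i-l}{\mu-i+l+1}\le\prod_{l=0}^{j-1}\Big(1-\frac{2l}\mu\Big)\le e^{-j(j-1)/\mu}.$$
Hence $K\,b(\mu,r_0-j)\le\mu e^{-j(j-1)/\mu}$ for $1\le j<r_0$.

Take $j=\lceil C'\mu^{3/4}(\ln\mu)^{1/4}\rceil$ with a large constant $C'$. If $j\ge r_0$, the lower bound is trivial. Otherwise (3) holds for $\tau=\mu$ and $r=r_0-j$, and Theorem 4 applies. The algorithm need not know $r_0$, since it can use the largest $r$ that satisfies (3).

(b) The lower bound is Theorem 6 with $p^k=1/K$. For the upper bound, we estimate $\operatorname{cov}(\mu,K)$. Write $D=D(\mu,K)$, and note that $D\le\mu$ and $D^2\le K$. By Stirling's formula there is an absolute constant $a\ge1$ with
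$$\Pr\big[\operatorname{Bin}(\mu,\tfrac12)\le\mu/2-s\big]\ge e^{-a-as^2/\mu}\qquad(0\le s\le\mu/2).$$
Put $A=2e^{2a}$.

If $K\ge A\mu$, take $s=D/(2\sqrt a)$. The probability above is at least $e^{-a}(2K/\mu)^{-1/2}\ge\mu/K$. So (6) gives $\operatorname{cov}(\mu,K)\le\mu/2-s$.

If $4\le K<A\mu$, let $n$ be the largest power of two not exceeding $\min\{\mu,K/4\}$. Then $n\ge D^2/(2A)$. In $\pm1$ notation, take all words consisting of a row of a Hadamard matrix of order $n$, or its negative, followed by a constant vector. There are at most $4n\le K$ such words. By orthogonality, every sign vector has inner product at least $\sqrt n$ with one of them. Thus $\operatorname{cov}(\mu,K)\le(\mu-\sqrt n)/2$.

If $K<4$, then $D<2$, and $\operatorname{cov}(\mu,K)\le\mu/2\le\mu/2-D/2+1$.

(c) For $\mu=\lfloor\log_2K\rfloor$ we have $\operatorname{cov}(\mu,K)=0$, so $\operatorname{ori}(2\mu,K)=0$ by Theorem 3. Conversely, $b(\tau,1)=2^{-\tau}$. Hence (3) holds with $r=1$ for some $\tau=\log_2K+O(\sqrt{\log K\log\log K})$, and $\operatorname{ori}(2\tau,K)\ge1$. □

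## 7. Discussion, conclusions, and future work

The conflict between scenarios noted in [14] has a definite worst-case price. For $2\mu$-edge-connected scenario graphs and any fixed $K\ge2$, orienting the first stage halves the guarantee of Nash-Williams' theorem, up to an additive constant. For larger $K$, the guarantee follows the covering radius. For requirements on selected pairs of nodes, there is no guarantee in terms of local edge-connectivity, although Theorem 6 gives one in terms of tree packings.

These are worst-case statements about integral orientations. They do not affect the validity of models with continuous arc variables, and we have not optimized the constants. The networks of Theorem 3 are very large. For fixed $K$, the random orientation bound of Section 1 shows that a size exponential in $\mu$ is unavoidable.

Two questions remain open. First, our bounds determine $\operatorname{ori}(2\mu,2)$ up to an absolute constant; is it exactly $\lfloor\mu/2\rfloor$? Second, our algorithm attains the bound of Theorem 2(a); can the bound of Theorem 2(b) also be attained in polynomial time?
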